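# One Randomly Observed Component Suffices: A Sharp Moment Threshold for Filtering with Randomised Observations

Claude

*Autonomous unpublished manuscript*

## Abstract

How many components of a chaotic signal must be observed, and how often must they be redrawn at random, for the signal to be tracked? We answer this question for the filtering distribution itself. Suppose that $N_J$ of $N_x$ components are observed and are redrawn at Poisson rate $\lambda$, and let $\chi$ be the maximal Lyapunov exponent of a Lipschitz drift. We prove that the long-time error is of the order of the noise in the $q$-th moment whenever $q\chi<\lambda N_J/N_x$. Over this class of drifts the threshold cannot be improved. In particular, one component, switched arbitrarily slowly, keeps the error at the noise level in probability, whatever the number of unstable directions. A second, dimension-free bound shows that any two-dimensional periodic Navier–Stokes flow can be tracked from one scalar measurement at a random point per observation time.

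## 1 Introduction

Data assimilation estimates the state of a dynamical system from a model and from partial, noisy observations. For chaotic models, the choice of observed components decides whether this is possible. Abedini, de Wiljes and Dubinkina [1] proposed to make that choice at random, redrawing a set of $N_J$ observed components at the jumps of a Poisson process. Their error bounds for a localised ensemble Kalman–Bucy filter assume that, with high probability, every component is well correlated with an observed one. They also learn a sufficient $N_J$ with a bandit algorithm. For the Lorenz 96 model, the learned value is close to the number of positive Lyapunov exponents.

In this article we ask what the observation scheme itself requires, independently of any algorithm. Is there a smallest $N_J$, or a smallest switching rate, below which the data no longer locate the signal? We show that there is neither. The two parameters enter our threshold only through their product, which controls the tail of the error.

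For fixed observations, Sanz-Alonso and Stuart [16] proved long-time accuracy of the filtering distribution under a squeezing condition. For Lorenz 96 this condition is verified when two thirds of the components are observed at short intervals [11, 16]. For the Navier–Stokes equations, moving sensors were studied numerically in [7]. Convergence was proved in [3] for an observation window that sweeps the domain sufficiently fast.

Random observations are best understood for linear signals. Mean-square stability has a critical observation rate [18], which is characterised in [13, 15], whereas boundedness in probability persists at every positive rate [9]. These results rest on the Riccati equation. For nonlinear signals there are necessary conditions [6], local results [10], and sufficient conditions at high sampling rates [12, 19]. Choi [4] treats random coordinate masks on finite time windows, assuming generic observation maps or bounds on the geometry of secants. To our knowledge, no earlier result gives global, time-uniform accuracy for general Lipschitz dynamics at every switching rate, or identifies the moment threshold.

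Our proofs replace the covariance matrix by the information that remains in the filtering distribution at a given spatial scale. Two known inequalities control this quantity: that of Han and Shearer [5, 8], and the entropic Kneser–Poulsen theorem of Aishwarya and Li [2]. Measuring the effect of randomly revealed coordinates by entropy is also familiar from static inference [14].

### 1.1 Main contributions

- In Section 3.1 we prove a time-uniform bound on every moment below an explicit threshold. It holds for all Lipschitz drifts, without coverage, observability or genericity assumptions. It applies to the Lorenz 63 and 96 models with $N_J=1$.
- In Section 3.2 we show that the threshold is sharp, already for systems with a single unstable direction. This determines the number of components that guarantees mean-square accuracy.
- In Section 4 we show that a detectable sensor network may be read one random sensor at a time. The constants are explicit and do not involve the state dimension. We apply this to the Navier–Stokes equations with arbitrary viscosity, bounded forcing and observation interval.

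## 2 Mathematical background

The signal takes values in $\mathbb R^{N_x}$ and solves
$$
dX_t=f(X_t)\,dt+\sigma\,dW_t,\qquad \sigma\ge0. \tag{2.1}
$$
Fix $1\le N_J<N_x$ and put $p=N_J/N_x$. Index sets $J\subset\{1,\dots,N_x\}$ are drawn uniformly among the sets of size $N_J$, and $H_J$ selects the components in $J$. We consider both observation schemes of [1], with noise variance $\varepsilon\ge0$.

**(P) Poisson switching.** The set $J(t)$ is drawn at time $0$ and redrawn at the jumps of a Poisson process of rate $\lambda>0$. We observe
$$
dY_t=H_{J(t)}\big(X_t\,dt+\sqrt\varepsilon\,dB_t\big).
$$

**(D) Discrete cycles.** A new set $J_n$ is drawn at each time $n\Delta$, $n\ge1$, where $\Delta>0$. We observe
$$
Y_n=H_{J_n}\big(X_{n\Delta}+\sqrt\varepsilon\,\xi_n\big).
$$

Here $W$ and $B$ are standard Wiener processes and the $\xi_n$ are standard Gaussian vectors, all in $\mathbb R^{N_x}$. The initial state, the noises, the jump times and the draws are independent. Define the *visiting rate*
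$$
\nu=\lambda p\quad\text{in (P)},\qquad \nu=-\Delta^{-1}\log(1-p)\quad\text{in (D)}. \tag{2.2}
$$
A given component stays unobserved for a time $s$ with probability of order $\mathrm e^{-\nu s}$.

Let $\mathcal Y_t$ be generated by the observations, index sets and jump times up to time $t$. The filtering distribution $\pi_t$ is the law of $X_t$ given $\mathcal Y_t$. Let $X_t'$ be a sample from $\pi_t$, drawn with independent randomness. We study the error
$$
e_t=X_t-X_t'.
$$
For $q\ge1$, Jensen's inequality bounds the $q$-th moment of the error of the posterior mean by $\mathbb E|e_t|^q$.

By an *estimator* we mean any function $\widehat X$ of the data and of independent randomness. The pairs $(X_t,\widehat X)$ and $(X_t',\widehat X)$ have the same law, so
$$
\mathbb P(|e_t|>2r)\le2\,\mathbb P(|X_t-\widehat X|>r),\qquad r>0. \tag{2.3}
$$
We will use (2.3) with a different estimator for each $r$.

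## 3 Bounds for signal tracking at any switching rate

The only condition we need concerns the drift.

**Assumption 3.1 (Lipschitz drift).** There is a closed set $\mathcal S\subset\mathbb R^{N_x}$, with more than one point, on which $f$ is Lipschitz with constant $C_f$. It contains $X_0$ and is forward invariant under the flow $\varphi_t$ of $\dot x=f(x)$. If $\sigma>0$, then $\mathcal S=\mathbb R^{N_x}$.

By submultiplicativity, the *maximal Lyapunov exponent*
$$
\chi=\lim_{t\to\infty}\frac1t\log\operatorname{Lip}(\varphi_t|_{\mathcal S})\in[-C_f,C_f]
$$
exists. If $\mathcal S$ is a ball and $f$ is $C^1$, it is the supremum of the top Lyapunov exponents of the ergodic invariant measures [17].

### 3.1 Accuracy below the threshold

**Theorem 3.2 (Accuracy).** *Let Assumption 3.1 hold, and consider (P) or (D). Let $q>0$ satisfy*
$$
q\chi<\nu,
$$
*and let $0<c<\nu-q\chi$. There is a constant $C$, independent of $\sigma$, $\varepsilon$ and the law of $X_0$, such that*
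$$
\mathbb E|e_t|^q\le C\Big(\mathrm e^{-ct}\,\mathbb E|e_0|^q+(\sigma+\sqrt\varepsilon)^q\Big)\qquad\text{for all }t\ge0. \tag{3.1}
$$

The proof is in Appendix 6.3. Since $\nu>0$, the condition always holds for small $q$, even when $N_J=1$ and $\lambda$ is tiny.

The mechanism is as follows. Over a time $T$, the dynamics stretch distances at most exponentially, so the information needed to locate the state grows at most linearly in $T$. Each randomised observation removes a fraction $p$ of whatever information is missing. The probability of failing to locate the state is therefore of order at most $T\mathrm e^{-\nu T}$, and a failure enlarges the error by about $\mathrm e^{\chi T}$.

**Corollary 3.3 (Lorenz models).** *Consider the deterministic Lorenz 63 model, or the deterministic Lorenz 96 model with any dimension and forcing. Let $X_0$ be bounded, and let $\mathcal S$ be a forward-invariant ball containing it. For every $N_J$, every $\lambda$ or $\Delta$, and every $q>0$ with $q\chi<\nu$, there is $C$ such that for all $\varepsilon,R>0$,*
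$$
\limsup_{t\to\infty}\mathbb P\big(|e_t|>R\sqrt\varepsilon\big)\le CR^{-q},\qquad
\limsup_{t\to\infty}\mathbb E|e_t|^2\le C\varepsilon^{\min\{q,2\}/2}.
$$

Two examples in scheme (D), both with $\sigma=\varepsilon=0$, show what the theorem relies on.

First, a regular schedule cannot replace the random one. Let a linear flow in $\mathbb R^2$ expand and rotate by $\pi/2$ per cycle. Observing the two components alternately then measures the same component of $X_0$ every time.

Second, it is not enough to overwrite the observed components of a forecast. Take $f(x)=\chi N_x^{-1}\mathbf 1\mathbf 1^Tx$ with $\chi>0$, and an initial error with positive entries. Each cycle of that method multiplies the mean of the entries by at least $(1-p)(\mathrm e^{\chi\Delta}-1)$. For large $\Delta$ it diverges for every sequence of index sets.

### 3.2 Sharpness and the sufficient number of components

**Theorem 3.4 (Sharpness).** *Let $f(x)=\operatorname{diag}(a_1,\dots,a_{N_x})x$ with $a_1=\max_ja_j=\chi>0$. Let $X_0$ be standard Gaussian, $\sigma\ge0$ and $\varepsilon>0$. In both schemes, all estimators $\widehat X_t$ satisfy the following.*

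1. *If $q\chi\ge\nu$, then $\mathbb E|X_t-\widehat X_t|^q\to\infty$ as $t\to\infty$.*
2. *For every $q>0$, $\liminf_{t\to\infty}\mathbb E|X_t-\widehat X_t|^q\ge c'(\sigma+\sqrt\varepsilon)^q$, with $c'>0$ independent of $\sigma$ and $\varepsilon$.*

The proof is in Appendix 6.4. Thus the threshold and the noise order in (3.1) are both optimal. Taking $q=2$, the filter is mean-square accurate for all drifts with exponent $\chi>0$ if and only if
$$
N_J>\frac{2\chi N_x}{\lambda}\quad\text{in (P)},\qquad
N_J>N_x\big(1-\mathrm e^{-2\chi\Delta}\big)\quad\text{in (D)}. \tag{3.2}
$$
The signs of $a_2,\dots,a_{N_x}$ are arbitrary. Hence (3.2) is unchanged if the number of positive Lyapunov exponents is prescribed to be any number from $1$ to $N_x$. Table 3.1 summarises the two regimes.

| Regime | Error in probability | Mean-square error | Mean-square error, bounded $\mathcal S$ |
|---|---|---|---|
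| $\nu>2\chi$ | $O(\sigma+\sqrt\varepsilon)$ | $O(\sigma^2+\varepsilon)$ | $O(\varepsilon)$ |
| $0<\nu\le2\chi$ | $O(\sigma+\sqrt\varepsilon)$ | can diverge | $O(\varepsilon^{q/2})$ for all $q<\nu/\chi$ |

*Table 3.1: Long-time error of the filtering distribution.*

## 4 Randomised reading of a sensor network

In infinite dimensions the components cannot all be visited at a common positive rate. We therefore start from a finite network of $N$ sensors that would suffice if all were read, and read only $N_J<N$ of them.

### 4.1 A dimension-free bound

Let $\mathcal S$ be a closed subset of a separable Hilbert space. The state and the sensor values are
$$
X_n=\Psi_n(X_{n-1},w_n)\in\mathcal S,\qquad G_n=g_n(X_{n-1},w_n)\in\mathbb R^N.
$$
The variables $w_n$ collect model and observation noise and also lie in a separable Hilbert space. They may be non-Gaussian and arbitrarily dependent.

We observe $J_n$ and $H_{J_n}G_n$. The $J_n$ are independent uniform subsets of $\{1,\dots,N\}$ of size $N_J$, independent of $(X_0,w_1,w_2,\dots)$. In this section $p=N_J/N$, and $\mathcal Y_n$ and $e_n$ are defined as before.

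The next assumption says that two states approach each other unless the full network tells them apart.

**Assumption 4.1 (Detectability of the full network).** There are $0<\theta<1$ and $K,L>0$ such that, for all $n$ and all arguments,
$$
\begin{aligned}
|\Psi_n(x,w)-\Psi_n(\tilde x,\tilde w)|^2&\le\theta^2|x-\tilde x|^2+K^2\big(|g_n(x,w)-g_n(\tilde x,\tilde w)|^2+|w-\tilde w|^2\big),\\
|g_n(x,w)-g_n(\tilde x,\tilde w)|^2&\le L^2\big(|x-\tilde x|^2+|w-\tilde w|^2\big).
\end{aligned}
$$

For Lipschitz dynamics and finitely many sensors, the squeezing condition of [16] implies this assumption on the absorbing ball.

**Theorem 4.2 (Random subsampling).** *Let Assumption 4.1 hold, with $\mathbb E|X_0|^2<\infty$ and $\mathbb E|w_n|^2\le\delta^2$ for some $\delta>0$. Choose $q\in(0,2)$ so small that*
$$
\varrho:=\big(\theta^2+K^2L^2(1-p)^{2/q}\big)^{1/2}<1.
$$
*Then for all $n\ge0$ and $R\ge1$,*
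$$
\mathbb P(|e_n|>R\delta)\le\frac9{R^q}\left[\frac{\varrho^{qn}\,\mathbb E|X_0|^2}{(2-q)\delta^2}+\frac1{1-\varrho^q}\Big(\frac{K^2+1}{2-q}+\frac{N_J}q\Big)\right].
$$

Such a $q$ exists for every $N_J\ge1$. The proof is in Appendix 6.5.

### 4.2 The Navier–Stokes equations

Consider the incompressible Navier–Stokes equations on $\mathbb T^2=(\mathbb R/2\pi\mathbb Z)^2$,
$$
\partial_tu+\mu\mathcal Au+\mathcal B(u,u)=F. \tag{4.1}
$$
Here $\mathcal A$ is the Stokes operator, $\mathcal B$ is the projected advection term, and all fields are divergence free with mean zero. At time $n\Delta$ we record the single number
$$
Y_n=u_{i_n}(n\Delta,z_n)+\sqrt\varepsilon\,\xi_n.
$$
The pairs $(z_n,i_n)$ are known and uniform on $\mathbb T^2\times\{1,2\}$, and the $\xi_n$ are standard normal. They are independent of each other and of $u(0)$.

**Corollary 4.3 (One random point).** *Let $\mu,\Delta>0$ and $F\in L^\infty(0,\infty;L^2)$ be arbitrary, and let the prior have bounded support in $H^1$. There are $q,C>0$ such that for all $\varepsilon,R>0$,*
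$$
\limsup_{n\to\infty}\mathbb P\big(\|e_n\|_{H^1}>R\sqrt\varepsilon\big)\le CR^{-q},\qquad
\limsup_{n\to\infty}\mathbb E\|e_n\|_{H^1}^2\le C\varepsilon^{q/2}.
$$

The proof is in Appendix 6.6. Unlike in [3, 16], the number and frequency of the measurements need not grow with the Grashof number.

## 5 Outlook

Our results concern the exact filtering distribution, and their constants can be very large. They do not contradict the experiments of [1], which use a 30-member ensemble at a fixed noise level. They do show that the value of $N_J$ learned there is not a requirement of the data in the small-noise limit. We leave open whether an affordable ensemble method attains the threshold.

The condition $q\chi<\nu$ is sharp over the class of drifts, but a particular system may do better. For a stationary signal, it is natural to ask whether $q\chi$ can be replaced by the $q$-th moment Lyapunov exponent of the invariant law. We do not claim that the exponent in Corollary 4.3 is optimal.

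## References

1. N. Abedini, J. de Wiljes, S. Dubinkina. Filtering with randomised observations: sequential learning of relevant subspace properties and accuracy analysis. arXiv:2509.04867.
2. G. Aishwarya, D. Li. The Kneser–Poulsen phenomena for entropy. arXiv:2409.03664.
3. A. Biswas, Z. Bradshaw, M. Jolly. Convergence of a mobile data assimilation scheme for the 2D Navier–Stokes equations. arXiv:2210.11282.
4. U J. Choi. A Takens embedding under stochastic coordinate erasure: topological reconstruction and finite-time prediction. arXiv:2611.35444.
5. F. Chung, R. Graham, P. Frankl, J. Shearer. Some intersection theorems for ordered sets and graphs. *J. Combin. Theory Ser. A* 43 (1986).
6. A. Diwadkar, U. Vaidya. Limitations for nonlinear observation over erasure channel. arXiv:1408.6912.
7. T. Franz, A. Larios, C. Victor. The bleeps, the sweeps, and the creeps. arXiv:2110.10362.
8. T. S. Han. Nonnegative entropy measures of multivariate symmetric correlations. *Inform. Control* 36 (1978).
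9. S. Kar, B. Sinopoli, J. Moura. Kalman filtering with intermittent observations: weak convergence to a stationary distribution. arXiv:0903.2890. See also arXiv:0910.0918.
10. S. Kluge, K. Reif, M. Brokate. Stochastic stability of the extended Kalman filter with intermittent observations. *IEEE Trans. Automat. Control* 55 (2010).
11. K. Law, D. Sanz-Alonso, A. Shukla, A. Stuart. Filter accuracy for the Lorenz 96 model: fixed versus adaptive observation operators. *Physica D* 325 (2016).
12. A. Maass, D. Nešić. State estimation of non-linear systems over random access wireless networks. *Proc. IEEE CDC* (2021).
13. D. Marelli, T. Sui, E. Rohr, M. Fu. Stability of Kalman filtering with a random measurement equation. arXiv:1806.08098.
14. A. Montanari. Estimating random variables from random sparse observations. *Eur. Trans. Telecommun.* 19 (2008).
15. S. Y. Park, A. Sahai. Intermittent Kalman filtering: eigenvalue cycles and nonuniform sampling. arXiv:1308.6107.
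16. D. Sanz-Alonso, A. Stuart. Long-time asymptotics of the filtering distribution for partially observed chaotic dynamical systems. arXiv:1411.6510.
17. S. Schreiber. On growth rates of subadditive functions for semiflows. *J. Differential Equations* 148 (1998).
18. B. Sinopoli, L. Schenato, M. Franceschetti, K. Poolla, M. Jordan, S. Sastry. Kalman filtering with intermittent observations. *IEEE Trans. Automat. Control* 49 (2004).
19. A. Tanwani, O. Yufereva. Error covariance bounds for suboptimal filters with Lipschitzian drift and Poisson-sampled measurements. *Automatica* 122 (2020).
20. R. Temam. *Navier–Stokes Equations and Nonlinear Functional Analysis*, 2nd ed. SIAM, 1995.

## 6 Appendix

### 6.1 Information at a given scale

Write $I(\cdot\,;\cdot)$ for mutual information and $h$ for differential entropy. Let $U$ be a random element of a separable Hilbert space, identified with $\mathbb R^N$ or $\ell^2$. Let $Z$ have independent standard normal coordinates and be independent of everything else. Define
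$$
\mathcal I(U)=I(U;U+Z),\qquad \mathcal I(U\mid\mathcal G)=I(U;U+Z\mid\mathcal G).
$$
Thus $\mathcal I(U/r)$ is the information in $U$ at scale $r$. Tuples such as $(U,V)$ are elements of the orthogonal direct sum.

The conditional quantity is the average of $\mathcal I$ over the conditional laws of $U$. Each inequality below therefore has a conditional version. Translating $U$ by a $\mathcal G$-measurable vector does not change $\mathcal I(U\mid\mathcal G)$.

We use the following result of Aishwarya and Li [2, Theorem 1.7]: *for every random vector $U$ in $\mathbb R^N$ and every 1-Lipschitz $T:\mathbb R^N\to\mathbb R^N$, one has $h(T(U)+Z)\le h(U+Z)$.* It gives part (a) of the next lemma. The other parts are standard.

**Lemma 6.1.**

(a) *If $V$ is a 1-Lipschitz function of $U$, then $\mathcal I(V)\le\mathcal I(U)$.*

(b) *$\mathcal I(U,V)\le\mathcal I(U)+\mathcal I(V)$, and $\mathcal I(U\mid\mathcal G)\le\mathcal I(U)\le\frac12\mathbb E|U|^2$.*

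(c) *If $U\in\mathbb R^N$ and $\mathbb E\log(1+|U|)<\infty$, then*
$$
\mathcal I(U)\le C_N\big(1+\mathbb E\log(1+|U|)\big),\qquad \mathcal I(aU)\le\mathcal I(U)+N\log a\quad(a\ge1).
$$

(d) *If $U'$ is an independent copy of $U$, then $\mathbb P(|U-U'|>1)\le9\,\mathcal I(U)$.*

*Proof.* (a) Padding with zeros does not change $\mathcal I$. By Kirszbraun's theorem we may thus write $V=T(U)$ with $T:\ell^2\to\ell^2$ 1-Lipschitz. Let $\Pi_k$ project onto the first $k$ coordinates. In finite dimensions $\mathcal I(U)=h(U+Z)-h(Z)$, so the cited theorem and data processing give
$$
\mathcal I(\Pi_kT(\Pi_kU))\le\mathcal I(\Pi_kU)\le\mathcal I(U).
$$
Now $\Pi_kT(\Pi_kU)\to V$ pointwise, and mutual information is lower semicontinuous under weak convergence of joint laws.

(b) The first inequality is the chain rule for independent noises. The second is concavity of mutual information in the input law. For the third, $\mathcal I(U)$ is at most the average over $u$ of the relative entropy of $u+Z$ with respect to $Z$, which equals $|u|^2/2$.

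(c) Compare the law of $U+Z$ with the density proportional to $(1+|y|)^{-N-1}$. This gives $h(U+Z)\le C+(N+1)\mathbb E\log(1+|U+Z|)$, and hence the first bound. Adding independent Gaussian noise increases entropy, so
$$
h(aU+Z)\le h(aU+aZ)=h(U+Z)+N\log a.
$$

(d) Let $\ell_u$ be the density of $u+Z$ with respect to the law of $Z$, and put $\bar\ell=\mathbb E\ell_U$. In $L^2$ of that law, $\langle\sqrt{\ell_u},\sqrt{\ell_v}\rangle=\mathrm e^{-|u-v|^2/8}$. Hence
$$
\mathbb E\big[1-\mathrm e^{-|U-U'|^2/8}\big]
=\tfrac12\mathbb E\big\|\sqrt{\ell_U}-\sqrt{\ell_{U'}}\big\|^2
\le\mathbb E\big\|\sqrt{\ell_U}-\sqrt{\bar\ell}\big\|^2\le\mathcal I(U).
$$
The first inequality bounds a variance by a second moment. The second bounds squared Hellinger distance by relative entropy. Finally, $1-\mathrm e^{-1/8}\ge1/9$. ∎

### 6.2 The effect of one randomised observation

**Lemma 6.2.** *Let $G\in\mathbb R^N$ satisfy $\mathbb E\log(1+|G|)<\infty$, and let $\mathcal I(U)<\infty$. Let $J$ be independent of $(U,G)$, with $\mathbb P(j\in J)=p$ for each $j$. Then for every $\kappa\in[0,1]$,*
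$$
\mathcal I(U,G\mid J,H_JG)\le\mathcal I(U,\kappa G)+(1-p)\mathcal I(G)-\mathcal I(\kappa G). \tag{6.1}
$$
*In particular, taking $U=0$,*
$$
\mathcal I(G\mid J,H_JG)\le(1-p)\,\mathcal I(G). \tag{6.2}
$$

*Proof.* Let $O=G+Z$ and $O'=U+Z'$, with independent noises. For a fixed set $S$, the chain rule gives
$$
\mathcal I(U,G)=I(H_SG;O,O')+\mathcal I(U,G\mid H_SG)\ge\mathcal I(H_SG)+\mathcal I(U,G\mid H_SG).
$$
We bound $\mathcal I(H_SG)$ by the Han–Shearer argument. Put $a_j=h(O_j\mid O_1,\dots,O_{j-1})-h(Z_j)$, so that $\sum_ja_j=\mathcal I(G)$. Conditioning reduces entropy, so
$$
\mathcal I(H_SG)=\sum_{j\in S}\big[h(O_j\mid O_i:i\in S,\ i<j)-h(Z_j)\big]\ge\sum_{j\in S}a_j.
$$
Averaging over $S=J$ yields
$$
\mathcal I(U,G\mid J,H_JG)\le\mathcal I(U,G)-p\,\mathcal I(G). \tag{6.3}
$$

The chain rule also gives $\mathcal I(U,G)-\mathcal I(G)=\mathcal I(U)-I(O';O)$. The noisy output for $\kappa G$ can be realised as $\kappa O+\sqrt{1-\kappa^2}\,Z''$ with fresh noise $Z''$. Its mutual information with $O'$ is at most $I(O';O)$. Therefore
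$$
\mathcal I(U,G)-\mathcal I(G)\le\mathcal I(U,\kappa G)-\mathcal I(\kappa G).
$$
Together with (6.3), this proves (6.1). ∎

### 6.3 Proof of the accuracy bound

We first treat one time window in abstract form. It is essential that the constants $b$ and $C_1$ below do not depend on the number $k$ of observations.

**Lemma 6.3 (One window).** *Let $A\ge1$ and $k\ge0$. Let $g_0=\mathrm{id},g_1,\dots,g_{k+1}:\mathcal S\to\mathbb R^{N_x}$ satisfy*
$$
|g_j(x)-g_j(y)|\le A\,|g_i(x)-g_i(y)|\qquad(i\le j,\ x,y\in\mathcal S). \tag{6.4}
$$
*Assume the following.*

- *$X$ and $\widehat X$ are random points of $\mathcal S$, and $\eta=|X-\widehat X|$ satisfies $\mathbb E\log(1+\eta)<\infty$.*
- *$G_i=g_i(X)+\zeta_i$ with $\zeta_0=0$. The vector $\zeta=(\zeta_i)_i$ satisfies $|\zeta|\le\Xi$, where $\Xi\in L^2$ is independent of $(X,\widehat X)$.*
- *$J_1,\dots,J_k$ are independent index sets, independent of $(X,\widehat X,\zeta,\Xi)$.*

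*Then for every $r>0$ there is an estimator $\widehat G$, based on $\widehat X$ and $(J_i,H_{J_i}G_i)_{1\le i\le k}$, with*
$$
\begin{aligned}
\mathbb P(|G_{k+1}-\widehat G|>br)\le{}&C_1(k+1)(1-p)^k\,\mathbb E\Big[\big(1+\log\tfrac\eta r\big)\mathbf 1_{\eta>r}\Big]\\
&+C_2\frac{\mathbb E\Xi^2}{r^2}\,\mathbb P(\eta>r)+\mathbb P(\Xi>r).
\end{aligned}
$$
*Here $b$ and $C_1$ depend only on $A$ and $N_x$, and $C_2$ depends only on $A$ and $k$.*

*Proof.* **Step 1: the estimator.** Let $\mathcal D_i$ be generated by $\widehat X$ and $(J_l,H_{J_l}G_l)_{1\le l\le i}$. Let $\mathbb Q=\mathbb P(\,\cdot\mid\eta>r)$ and
$$
b=1+A\big(1+\sqrt{N_x}(A+1)\big).
$$
Let $D$ be the event that all observed innovations are small:
$$
D=\big\{|[G_i-g_i(\widehat X)]_j|\le(A+1)r\ \text{ for all }1\le i\le k,\ j\in J_i\big\}.
$$
On $D$, set $\widehat G=g_{k+1}(\widehat X)$. Off $D$, draw $\widehat G$ from a fixed version of the $\mathbb Q$-conditional law of $G_{k+1}$ given $\mathcal D_k$. If $\mathbb P(\eta>r)=0$, use any value off $D$; only the first case below is then needed.

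**Step 2: the ways to fail.** Discard the event $\{\Xi>r\}$ and distinguish three cases.

Suppose $\eta\le r$. Then (6.4) gives $|G_i-g_i(\widehat X)|\le(A+1)r$ for all $i\le k+1$. So $D$ holds, and the error is at most $br$.

Suppose $\eta>r$, $D$ holds, and the error exceeds $br$. Then $|g_{k+1}(X)-g_{k+1}(\widehat X)|>(b-1)r$. By (6.4),
$$
|G_i-g_i(\widehat X)|>\Big(\frac{b-1}A-1\Big)r=\sqrt{N_x}(A+1)r\qquad(1\le i\le k).
$$
Each of these $k$ vectors has a component of modulus above $(A+1)r$, and on $D$ the set $J_i$ misses it. The vectors and $\eta$ are independent of the index sets. This case thus has probability at most $(1-p)^k\,\mathbb P(\eta>r)$.

Suppose $\eta>r$ and $D$ fails. By Lemma 6.1(d), applied under $\mathbb Q$ and given $\mathcal D_k$, the probability that this occurs with an error above $r$ is at most
$$
9\,\mathbb P(\eta>r)\;\mathcal I_{\mathbb Q}(G_{k+1}/r\mid\mathcal D_k). \tag{6.5}
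$$

**Step 3: decay of information.** Under $\mathbb Q$, the index sets keep their law and their independence, and $\Xi$ keeps its law. Compare two outcomes, marking the second by a tilde. By (6.4) and the Cauchy–Schwarz inequality,
$$
\begin{aligned}
|G_{i+1}-\tilde G_{i+1}|&\le A|G_i-\tilde G_i|+A|\zeta_i-\tilde\zeta_i|+|\zeta_{i+1}-\tilde\zeta_{i+1}|\\
&\le2A\,|(G_i,\zeta)-(\tilde G_i,\tilde\zeta)|.
\end{aligned}
$$
So $G_{i+1}$ is a $2A$-Lipschitz function of $(G_i,\zeta)$. For any $a>0$, Lemma 6.1(a) and (b) give
$$
\mathcal I_{\mathbb Q}(aG_{i+1}\mid\mathcal D_i)\le\mathcal I_{\mathbb Q}(2AaG_i\mid\mathcal D_i)+2A^2a^2\,\mathbb E\Xi^2\qquad(0\le i\le k).
$$
The conditional form of (6.2) gives
$$
\mathcal I_{\mathbb Q}(aG_i\mid\mathcal D_i)\le(1-p)\,\mathcal I_{\mathbb Q}(aG_i\mid\mathcal D_{i-1})\qquad(1\le i\le k).
$$
Its moment condition holds because $|G_i-g_i(\widehat X)|\le A\eta+\Xi$. Start from $a=1/r$ and $i=k$, and apply the two inequalities alternately. This gives
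$$
\mathcal I_{\mathbb Q}(G_{k+1}/r\mid\mathcal D_k)\le(1-p)^k\,\mathcal I_{\mathbb Q}\big((2A)^{k+1}X/r\mid\widehat X\big)+C(A,k)\frac{\mathbb E\Xi^2}{r^2}.
$$
On the right, replace $X$ by $X-\widehat X$, drop the conditioning, and apply Lemma 6.1(c). Since $\eta>r$ under $\mathbb Q$,
$$
\mathcal I_{\mathbb Q}\big((2A)^{k+1}X/r\mid\widehat X\big)\le C(A,N_x)\,(k+1)\,\mathbb E_{\mathbb Q}\big[1+\log(\eta/r)\big].
$$
Insert these bounds in (6.5) and add the contributions from Step 2. ∎

**Proof of Theorem 3.2.** Write $\delta=\sigma+\sqrt\varepsilon$ and $m_t=\mathbb E|e_t|^q$. We may assume $m_0<\infty$. Choose $\gamma>\chi$ with $c<\nu-q\gamma$. There is $C_0\ge1$ such that
$$
\operatorname{Lip}(\varphi_s|_{\mathcal S})\le C_0\mathrm e^{\gamma s}\qquad(s\ge0). \tag{6.6}
$$
Consider a window $(t,t+T]$ with $m_t<\infty$, divided into $n$ slots of length $\tau=T/n$. The values of $T$ and $n$ are chosen in Step 4.

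**Step 1: the maps $g_i$.** In scheme (P), take $n$ so large that $\mathrm e^{C_f\tau}\le3/2$, and put $\bar\varphi=\tau^{-1}\int_0^\tau\varphi_s\,ds$. Grönwall's inequality gives
$$
|\varphi_s(x)-\varphi_s(y)-(x-y)|\le(\mathrm e^{C_fs}-1)|x-y|.
$$
Hence $\frac12|x-y|\le|\bar\varphi(x)-\bar\varphi(y)|\le\frac32|x-y|$. For $1\le i\le n$ and $s_i=(i-1)\tau$, define
$$
g_i=\mathrm e^{-\gamma s_i}\,\bar\varphi\circ\varphi_{s_i},\qquad
G_i=\frac{\mathrm e^{-\gamma s_i}}\tau\int_{t+s_i}^{t+s_i+\tau}\big(X_s\,ds+\sqrt\varepsilon\,dB_s\big).
$$
In scheme (D), let $t$ be a multiple of $\Delta$, take $\tau=\Delta$, and define
$$
g_i=\mathrm e^{-\gamma i\Delta}\varphi_{i\Delta},\qquad
G_i=\mathrm e^{-\gamma i\Delta}\big(X_{t+i\Delta}+\sqrt\varepsilon\,\xi_{t/\Delta+i}\big).
$$
In both schemes put
$$
g_0=\mathrm{id},\quad G_0=X_t,\quad g_{n+1}=\mathrm e^{-\gamma T}\varphi_T,\quad G_{n+1}=\mathrm e^{-\gamma T}X_{t+T}.
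$$
By (6.6) and the flow property, (6.4) holds with $A=3C_0$, independently of $T$ and $n$.

Grönwall's inequality also gives
$$
\sup_{s\le T}|X_{t+s}-\varphi_s(X_t)|\le\sigma\mathrm e^{C_fT}\sup_{s\le T}|W_{t+s}-W_t|. \tag{6.7}
$$
Thus $\zeta=(G_i-g_i(X_t))_i$ satisfies $|\zeta|\le\delta\,\Xi_0$. Here $\Xi_0$ is a constant multiple of the largest increment of $W$ in the window plus that of $B$, or plus the largest $|\xi_l|$ in scheme (D). It is independent of the past and of the switching, and it has all moments. Its law does not depend on $t$, $\sigma$ or $\varepsilon$.

**Step 2: usable slots.** In (D), call every slot usable. In (P), call slot $i\ge2$ usable if slot $i-1$ contains a jump and slot $i$ contains none. On a usable slot the index set is a constant $J$, and $H_JG_i$ is known from the data. Distinct usable slots carry distinct draws, all made after time $t$.

Let $k_*\le n$ be the number of usable slots, and put
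$$
\beta=\mathbb E\big[(k_*+1)(1-p)^{k_*}\big]>0.
$$
In (D), $\beta=(1+T/\Delta)\mathrm e^{-\nu T}$. In (P), as $n\to\infty$ with $T$ fixed, $k_*$ converges almost surely to the number of jumps in the window. By bounded convergence, $\beta\to(1+(1-p)\lambda T)\mathrm e^{-\nu T}$. Writing $\lambda=1/\Delta$ in (D), and taking $n$ large in (P), we have in both cases
$$
\beta\le(1+\lambda T)\,\mathrm e^{-\nu T}. \tag{6.8}
$$

**Step 3: a recursion for the moment.** Condition on the jump times in the window. Apply Lemma 6.3 with $X=X_t$, $\widehat X=X_t'$ and $\Xi=\delta\Xi_0$, keeping the indices $0$, $n+1$ and those of the usable slots. Average over the jump times, and use $\mathrm e^{\gamma T}\widehat G$ as the estimator in (2.3). With $C_2$ maximised over $k\le n$, this gives
$$
\begin{aligned}
\tfrac12\mathbb P\big(|e_{t+T}|>2b\,\mathrm e^{\gamma T}r\big)\le{}&C_1\beta\,\mathbb E\Big[\big(1+\log\tfrac{|e_t|}r\big)\mathbf 1_{|e_t|>r}\Big]\\
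&+C_2\frac{\delta^2\mathbb E\Xi_0^2}{r^2}\mathbb P(|e_t|>r)+\mathbb P(\delta\Xi_0>r).
\end{aligned}
$$
Let $r_0^2=C_2\mathbb E\Xi_0^2/(C_1\beta)$. For $r\ge r_0\delta$, the second term on the right is at most the first. For smaller $r$, bound the probability on the left by one. Multiply by $qr^{q-1}$ and integrate over $r>0$, using
$$
\int_0^\eta\big(1+\log\tfrac\eta r\big)\,qr^{q-1}dr=\big(1+\tfrac1q\big)\eta^q.
$$
We obtain
$$
m_{t+T}\le(2b)^q\mathrm e^{q\gamma T}\Big[4C_1\big(1+\tfrac1q\big)\beta\,m_t+\big(r_0^q+2\,\mathbb E\Xi_0^q\big)\delta^q\Big].
$$

**Step 4: choice of the window.** The constants $b$ and $C_1$ do not depend on $T$ or $n$, and $\nu-q\gamma>c$. We can therefore fix $T$, a multiple of $\Delta$ in (D), such that
$$
4C_1(2b)^q\big(1+\tfrac1q\big)(1+\lambda T)\,\mathrm e^{-(\nu-q\gamma)T}\le\mathrm e^{-cT}.
$$
Then fix $n$ as required in Steps 1 and 2. By (6.8),
$$
m_{t+T}\le\mathrm e^{-cT}m_t+C\delta^q.
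$$
Iteration proves (3.1) at multiples of $T$. For $0\le s\le T$, use the estimator $\varphi_s(X_t')$ in (2.3). By (6.6) and (6.7), $m_{t+s}\le C(m_t+\delta^q)$, which covers the remaining times. ∎

### 6.4 Proof of sharpness

We prove Theorem 3.4. Given the index sets, the components form independent scalar Gaussian filtering problems. Let $P_t$ be the conditional variance of the first. The $q$-th absolute moment of a Gaussian variable is smallest about its mean, so
$$
\mathbb E|X_t-\widehat X_t|^q\ge c_q\,\mathbb EP_t^{q/2},\qquad c_q>0. \tag{6.9}
$$
In (P),
$$
\dot P_t=2\chi P_t+\sigma^2-\varepsilon^{-1}\mathbf 1_{1\in J(t)}P_t^2,\qquad P_0=1.
$$
In (D), the last term is absent, and each observation of the first component increases $1/P_t$ by $1/\varepsilon$. In both cases $1/P_t$ decays at rate at least $2\chi$, apart from the input from observations. Hence
$$
1/P_t\le\mathrm e^{-2\chi t}+C/\varepsilon, \tag{6.10}
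$$
with $C=1/(2\chi)$ in (P) and $C=(1-\mathrm e^{-2\chi\Delta})^{-1}$ in (D). In particular, $P_t\ge P_*:=(1+C/\varepsilon)^{-1}$.

Let $S_t$ be the time since the first component was last observed, with $S_t=t$ if it never was. Then
$$
P_t\ge\max\{P_*\mathrm e^{2\chi S_t},\ \sigma^2S_t\},\qquad
\mathbb P(S_t\ge s)\ge(1-p)\mathrm e^{-\nu s}\quad(0\le s\le t).
$$
The last bound holds in (P) because draws containing the first component arrive at Poisson rate $\lambda p$. It holds in (D) because $(t-s,t]$ contains at most $1+s/\Delta$ observation times.

If $q\chi\ge\nu$, then
$$
\mathbb EP_t^{q/2}\ge P_*^{q/2}\int_0^tq\chi\,\mathrm e^{q\chi s}\,\mathbb P(S_t\ge s)\,ds\ge P_*^{q/2}(1-p)\,q\chi\,t.
$$
With (6.9), this proves part 1.

For large $t$, (6.10) gives $P_t\ge\varepsilon/(2C)$. Also $P_t\ge\sigma^2$ with probability at least $(1-p)\mathrm e^{-\nu}$. With (6.9), these two bounds prove part 2. ∎

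### 6.5 Proof of the dimension-free bound

For $q\in(0,2)$ define
$$
\mathcal M(U)=\int_0^\infty\mathcal I\Big(\frac U{\max\{r,1\}}\Big)\,qr^{q-1}dr,
$$
and define $\mathcal M(U\mid\mathcal G)$ likewise. This is the formula for a $q$-th moment, with information in place of the tail probability. By Lemma 6.1, $\mathcal M$ is subadditive on tuples and does not increase under 1-Lipschitz maps. Moreover, for $R\ge1$ and $0<\kappa\le1$,
$$
R^q\,\mathcal I(U/R)\le\mathcal M(U)\le\frac{\mathbb E|U|^2}{2-q},\qquad \mathcal M(\kappa U)\le\kappa^q\mathcal M(U). \tag{6.11}
$$
The first bound holds because $\mathcal I(U/r)$ is nonincreasing in $r$. The second follows from Lemma 6.1(b). The third follows from the change of variables
$$
\mathcal M(\kappa U)=\kappa^q\int_0^\infty\mathcal I\Big(\frac U{\max\{r,1/\kappa\}}\Big)\,qr^{q-1}dr. \tag{6.12}
$$

The next lemma says that, up to a constant, reading a random fraction $p$ of the sensors is as good as shrinking all sensor values by $(1-p)^{1/q}$.

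**Lemma 6.4.** *In the setting of Lemma 6.2, let $U$ and $G$ be square integrable, let $0<p<1$, and put $\kappa=(1-p)^{1/q}$. Then*
$$
\mathcal M(U,G\mid J,H_JG)\le\mathcal M(U,\kappa G)+\frac{Np}q.
$$

*Proof.* Apply (6.1) at every scale and integrate. It remains to bound $\kappa^q\mathcal M(G)-\mathcal M(\kappa G)$. By (6.12) and Lemma 6.1(c),
$$
\begin{aligned}
\kappa^q\mathcal M(G)-\mathcal M(\kappa G)
&=\kappa^q\int_0^{1/\kappa}\Big[\mathcal I\Big(\frac G{\max\{r,1\}}\Big)-\mathcal I(\kappa G)\Big]qr^{q-1}dr\\
&\le N\kappa^q\int_0^{1/\kappa}\log\frac1{\kappa\max\{r,1\}}\;qr^{q-1}dr
=\frac{N(1-\kappa^q)}q.
\end{aligned}
$$
Finally, $1-\kappa^q=p$. ∎

**Proof of Theorem 4.2.** Dividing all variables by $\delta$, we may assume $\delta=1$. The maps $\Psi_n$ and $g_n$ are Lipschitz, so all variables are square integrable. Put $M_n=\mathcal M(X_n\mid\mathcal Y_n)$ and $\kappa=(1-p)^{1/q}$. Then
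$$
\begin{aligned}
M_n&\le\mathcal M(\theta X_{n-1},Kw_n,KG_n\mid\mathcal Y_n)\\
&\le\mathcal M(\theta X_{n-1},Kw_n,\kappa KG_n\mid\mathcal Y_{n-1})+N_J/q\\
&\le\mathcal M\big(\varrho X_{n-1},\sqrt{K^2+1}\,w_n\mid\mathcal Y_{n-1}\big)+N_J/q\\
&\le\varrho^qM_{n-1}+\frac{K^2+1}{2-q}+\frac{N_J}q.
\end{aligned}
$$
The first line uses Lemma 6.1(a) and the first inequality of Assumption 4.1. The second is Lemma 6.4, given $\mathcal Y_{n-1}$. The third uses Lemma 6.1(a), the second inequality of Assumption 4.1, and $\kappa KL<1$. The fourth uses subadditivity and (6.11).

Iterate from $M_0\le\mathbb E|X_0|^2/(2-q)$. By Lemma 6.1(d) and (6.11),
$$
\mathbb P(|e_n|>R)\le9\,\mathcal I(X_n/R\mid\mathcal Y_n)\le9R^{-q}M_n,
$$
which gives the stated bound. ∎

### 6.6 Proofs for the Lorenz and Navier–Stokes models

**Proof of Corollary 3.3.** The Lorenz 96 model is $\dot x_i=(x_{i+1}-x_{i-2})x_{i-1}-x_i+F$, with periodic indices. It satisfies
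$$
\tfrac12\tfrac d{dt}|x|^2=-|x|^2+F\sum_ix_i.
$$
The Lorenz 63 model is $\dot x=a(y-x)$, $\dot y=x(\rho-z)-y$, $\dot z=xy-bz$, with positive parameters. It satisfies
$$
\tfrac12\tfrac d{dt}\big(x^2+y^2+(z-a-\rho)^2\big)=-ax^2-y^2-bz(z-a-\rho).
$$
Both right-hand sides are negative outside a bounded set. So all large balls with the indicated centres are forward invariant, and Assumption 3.1 holds on them.

The tail bound follows from (3.1) and Markov's inequality. The mean-square bound follows from $|e_t|^2\le(\operatorname{diam}\mathcal S)^{2-q}|e_t|^q$ if $q\le2$, and from Jensen's inequality otherwise. ∎

**Proof of Corollary 4.3.** Write $\|v\|_s=\|\mathcal A^{s/2}v\|_{L^2}$. Equation (4.1) has unique global strong solutions for $H^1$ data, and they satisfy
$$
\tfrac d{dt}\|u\|_1^2+\mu\|u\|_1^2\le\|F\|_0^2/\mu;
$$
see [20]. Hence a large closed $H^1$-ball $\mathcal S$ is forward invariant and supports the prior. Let $\Psi_n:\mathcal S\to\mathcal S$ be the solution map over the $n$-th cycle.

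**Step 1: smoothing.** The embedding $H^{1/2}\subset L^4$ and its dual give
$$
\|\mathcal B(u,v)\|_{-1/2}\le C\|u\cdot\nabla v\|_{L^{4/3}}\le C\|u\|_1\|v\|_1.
$$
Also $\|\mathrm e^{-\mu t\mathcal A}v\|_s\le Ct^{-(s-s')/2}\|v\|_{s'}$ for $s\ge s'$. By Duhamel's formula, $\Psi_n$ therefore takes values in $H^{5/4}\subset C^0$, so the observations are well defined.

Let $v$ be the difference of two solutions in $\mathcal S$, with time measured from the start of a cycle. For $s\in\{1,5/4\}$, the same formula gives
$$
\|v(t)\|_s\le Ct^{-(s-1)/2}\|v(0)\|_1+C\int_0^t(t-t')^{-(2s+1)/4}\|v(t')\|_1\,dt'.
$$
Take $s=1$, multiply by $\mathrm e^{-at}$ with $a$ large, and take the supremum over $t\le\Delta$. The integral term is absorbed, so $\sup_{t\le\Delta}\|v(t)\|_1\le C\|v(0)\|_1$. The case $s=5/4$ then gives
$$
\|\Psi_n(x)-\Psi_n(\tilde x)\|_{5/4}\le C_*\|x-\tilde x\|_1\qquad(x,\tilde x\in\mathcal S), \tag{6.13}
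$$
with $C_*$ independent of $n$.

**Step 2: a virtual network.** There is an integer $m$ such that, for every translate $\Gamma$ of the regular $m\times m$ grid and every $v\in H^{5/4}$,
$$
\|v\|_1^2\le(2C_*)^{-2}\|v\|_{5/4}^2+m\sum_{z\in\Gamma}|v(z)|^2. \tag{6.14}
$$
Otherwise, for each $m$ there would be a grid $\Gamma_m$ and a field $v_m$ with
$$
\|v_m\|_1=1,\qquad \|v_m\|_{5/4}\le2C_*,\qquad \max_{\Gamma_m}|v_m|^2\le1/m.
$$
By compact embedding, a subsequence would converge in $H^1$ and uniformly. Its limit would have norm one and vanish everywhere, which is impossible.

**Step 3: conclusion.** A uniform pair $(z_n,i_n)$ can be generated in two stages. First draw a uniformly translated grid $\Gamma_n$. Then choose uniformly one of its $N=2m^2$ scalar sensors.

Condition on all the grids. This does not change the filtering distribution, since $z_n$ determines $\Gamma_n$ and future grids are independent of the past. Put
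$$
g_n(x,w)=\big(\Psi_n(x)(z)\big)_{z\in\Gamma_n}+w,
$$
where the $w_n$ are independent centred Gaussian vectors with covariance $\varepsilon I_N$. By (6.13) and (6.14), the first inequality of Assumption 4.1 holds in $H^1$ with $\theta=1/2$ and $K^2=2m$. The second follows from (6.13) and $H^{5/4}\subset C^0$, with $L$ independent of the grids.

Theorem 4.2, with $N_J=1$ and $\delta^2=N\varepsilon$, gives the tail bound for $R\ge\sqrt N$. Enlarging $C$ covers smaller $R$. Since $q<2$ and $\|e_n\|_1\le\operatorname{diam}\mathcal S$, integrating the tail bound gives the mean-square bound. ∎
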